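# A Cube-Root Law for Error Diffusion with Persistent Prediction of Curved Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the control framework of Bernstein, Bouman and Le Boudec, a local controller may advertise its present feasible set as a forecast of the next one, and correct the mismatch by error diffusion. We ask how fast the accumulated error can grow when the feasible sets are convex and curved. For a bounded collection of uniformly smooth, positively curved convex bodies in $\mathbb R^d$, $d\ge2$, we prove that the worst-case error after $n$ steps is $(3\kappa n)^{1/3}+O(1)$. Here $\kappa$ is the Mañé critical value of an explicit Hamiltonian on the sphere, and it vanishes only when the bodies are parallel. We also treat a photovoltaic converter of unit rating and power-factor angle $\varphi\in(0,\pi/2]$ that advertises its entire feasible set. Its worst-case error is asymptotic to $(\frac32 n\sin^2\varphi)^{1/3}$, although a different online rule keeps the error at most $2$.

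## I. Introduction

Bernstein, Bouman and Le Boudec [1] study a central controller that requests setpoints from a device whose feasible set varies with time. Under *persistent prediction*, each request is drawn from the feasible set of the previous step, so the device may be unable to meet it. The device implements the feasible point that minimizes the norm of the error accumulated so far. This greedy rule is called *error diffusion*.

**Example 1.** The feasible set of a photovoltaic (PV) converter is a circular sector, truncated at the active power currently available. In [1] the sector is replaced by an inscribed triangle, and the accumulated error is shown to be bounded. The discarded circular segment contains the setpoints of highest active power, so one would like to keep it.

Keeping the segment turns out to destroy boundedness. This leads to our question: *at what rate does error diffusion accumulate error on curved sets, and what geometric quantity governs that rate?*

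The exponent can be guessed. When the error has size $t$, two different sets have normals at the implemented point that differ by an angle of order $1/t$. On a curved boundary, this lets a request move the state outward by order $1/t^2$, so $t^3$ should grow linearly. The constant is harder to guess, because the requests can also steer the direction of the error. It is determined by a global problem on the sphere.

### A. Related Work

Adler et al. [4] constructed bounded invariant regions for error diffusion on the vertices of a polytope. Tresser [5] allowed the polytope to change, and Nowicki and Tresser [6] studied minimal invariant sets.

The closest work is [1], with its precursor [2] and its sequel [3]. Our model and set iterations come from [1]. Its general boundedness theorem requires the convex hulls to be polytopes with finitely many face normals in total. It also gives a sufficient condition for nested convex sets, namely that the largest one is invariant.

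Recent quantitative results on greedy vector balancing [7] and approximate greedy dynamics [8] bound trajectories generated by finite sets of increments. With arbitrary unit increments, the Euclidean balancing game [9] has value $\sqrt n$. The corresponding one-line estimate gives $O(\sqrt n)$ in our setting (Section III). We know of no earlier sharp growth law for error diffusion on curved sets.

Our analytic tools come from the theory of Hamilton–Jacobi equations. They are the cell problem of Lions, Papanicolaou and Varadhan [11], the inf–max formula for Mañé's critical value [12], the one-sided notion of solution of Barron and Jensen [13], and Ishii's version of Perron's method [14]. We include a proof of the known fact that we need (Lemma 3).

### B. Our Contribution

- For uniformly smooth, positively curved sets in any dimension $d\ge2$, we determine the worst-case error up to an additive constant. We determine the set iterates of [1] to the same accuracy (Theorem 1).
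- In the plane, we prove an $O(n^{1/3})$ upper bound that allows corners and finitely many edge directions, provided the radius of curvature is otherwise bounded (Theorem 2).
- For the full PV feasible set, we find the sharp leading constant and show that periodic weather approaches it (Theorem 3).
- In the settings of Theorems 1 and 3, we show that the growth is caused by the greedy rule: another online rule has bounded error (Proposition 2).

## II. Notation

Fix $d\ge2$. Let $\|\cdot\|$ be the Euclidean norm, $B$ the closed unit ball and $\Sigma$ the unit sphere. For $u\in\Sigma$, $\Pi_u$ is the orthogonal projection onto $u^\perp$. The gradient on $\Sigma$ is $\nabla_\Sigma$. For a symmetric matrix $A$, put $A[q]=\langle Aq,q\rangle$.

For a compact convex set $S$, $\mathrm{Vor}_S(z)$ is the point of $S$ closest to $z$, and $h_S(u)=\max_{x\in S}\langle u,x\rangle$ is the support function. Two such sets are *parallel* if one is the Minkowski sum of the other and $tB$ for some $t\ge0$. Equivalently, their support functions differ by a constant on $\Sigma$.

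In the plane, we identify an angle $\theta$ with $u_\theta=(\cos\theta,\sin\theta)$. A continuous periodic function $h$ is a support function exactly when $h+h''$ is a nonnegative measure [15]. We write $\sigma_S=h_S+h_S''$. Its atoms are the edge lengths, and on curved arcs its density is the radius of curvature.

The support point in direction $\theta$ has differential $u_{\theta+\pi/2}\,d\sigma_S(\theta)$. Hence, if $\sigma_S$ has no atom at $\alpha$, $y$ is the support point in direction $\alpha$, and $|\beta-\alpha|<\pi$, then
$$h_S(\beta)-\langle u_\beta,y\rangle=\int_I|\sin(\theta-\beta)|\,d\sigma_S(\theta),\tag{1}$$
where $I$ is the open interval between $\alpha$ and $\beta$.

Constants in $O(\cdot)$ may depend on the collection of feasible sets. They do not depend on time or on the member of the collection.

## III. Problem Definition

Let $\mathbb S$ be a nonempty collection of nonempty compact convex subsets of a ball $MB$, and let $D_0$ be their union. A *run* consists of feasible sets $S_n\in\mathbb S$ and requests $x_0\in D_0$, $x_{n+1}\in S_n$. Starting from $e_0=0$, error diffusion sets
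$$y_n=\mathrm{Vor}_{S_n}(e_n+x_n),\qquad e_{n+1}=e_n+x_n-y_n .$$
We study the worst-case accumulated error
$$E_n=\sup_{\text{runs}}\|e_n\|.$$

As in [1], the state $z_n=e_n+x_n$ satisfies
$$z_{n+1}=F_{S_n,x_{n+1}}(z_n),\qquad F_{S,x}(z)=z-\mathrm{Vor}_S(z)+x .$$
Note that $\|z_n-e_n\|\le M$. The set operators of [1] are
$$\mathfrak p(D)=\{F_{S,x}(z):z\in D,\ S\in\mathbb S,\ x\in S\},\qquad \mathfrak P(D)=\operatorname{conv}\mathfrak p(D).$$
Thus $\mathfrak p^n(D_0)$ is the set of possible values of $z_n$.

Since $\langle e_{n+1},x_{n+1}\rangle\le\langle e_{n+1},y_n\rangle$, we have $\|z_{n+1}\|^2\le\|z_n\|^2+M^2$. So $E_n=O(\sqrt n)$ for every $\mathbb S$.

## IV. Main Results

The statements of this section are proved in Section VII.

### A. Curved Collections

**Definition 1.** The collection $\mathbb S$ is *curved* if every $h_S$ is $C^2$ away from the origin, and there are $r,L>0$ such that the Hessians $A_S=\nabla^2h_S$ satisfy
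$$A_S(u)[q]\ge r\|q\|^2,\qquad \|A_S(u)-A_S(v)\|\le L\|u-v\|$$
for all $S\in\mathbb S$, $u,v\in\Sigma$ and $q\in u^\perp$.

The eigenvalues of $A_S(u)$ on $u^\perp$ are the principal radii of curvature. Every finite collection of convex bodies with $C^3$ boundaries and positive Gauss curvature is curved.

Let $s_S(u)=\nabla h_S(u)$ be the support point in direction $u$, and let $a_S(u)=\Pi_us_S(u)=\nabla_\Sigma h_S(u)$. The vector $a_S(u)$ is the offset from the origin of the normal line of $S$ with direction $u$.

**Definition 2.** The *Hamiltonian* of a curved collection is
$$H(u,\xi)=\sup_{S\in\mathbb S}\tfrac12A_S(u)[\xi-a_S(u)],\qquad u\in\Sigma,\ \xi\in u^\perp .$$
Its *critical value* is
$$\kappa=\inf_{f\in C^1(\Sigma)}\ \max_{u\in\Sigma}H(u,\nabla_\Sigma f(u)).$$

**Theorem 1 (Cube-Root Law).** *Let $\mathbb S$ be curved.*

1. *$E_n=(3\kappa n)^{1/3}+O(1)$.*
2. *$\kappa=0$ if and only if every two members of $\mathbb S$ are parallel.*
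3. *Both $\mathfrak p^n(D_0)$ and $\mathfrak P^n(D_0)$ are within Hausdorff distance $O(1)$ of the ball $(3\kappa n)^{1/3}B$.*

In the plane, $\kappa$ is found by a search over one parameter.

**Proposition 1.** *Let $d=2$, let $\mathbb S$ be curved, and put $\rho_S=h_S+h_S''$. For $k\ge0$ define the functions*
$$\ell_k=\sup_{S}\Big(h_S'-\sqrt{2k/\rho_S}\Big),\qquad m_k=\inf_{S}\Big(h_S'+\sqrt{2k/\rho_S}\Big).$$
*Then $\kappa$ is the least $k$ such that $\ell_k\le m_k$ everywhere and $\int_0^{2\pi}\ell_k\le0\le\int_0^{2\pi}m_k$.*

### B. Planar Sets with Corners and Edges

**Theorem 2.** *Let $d=2$. Suppose there are $\rho>0$ and a finite set $\mathcal N$ of angles such that $\sigma_S\le\rho\,d\theta$ outside $\mathcal N$ for all $S\in\mathbb S$. Then*
$$E_n\le(6\rho M^2n)^{1/3}+O(1).$$

### C. Measuring the State

When the error is unbounded, invariant sets must be replaced by a function that grows slowly along runs. Given a $\Lambda$-Lipschitz function $\psi$ on $\Sigma$, put
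$$V(z)=\max_{u\in\Sigma}\big(\langle u,z\rangle-\psi(u)\big).\tag{2}$$
This function is convex and $1$-Lipschitz, and $V(z)=\|z\|+O(1)$. The next lemma bounds its increments from both sides by the same kind of quantity.

**Lemma 1.** *Let $S\in\mathbb S$ and $z\notin S$. Write $z=y+\lambda v$ with $y=\mathrm{Vor}_S(z)$, $\lambda>0$ and $v\in\Sigma$. Put $G(w)=h_S(w)-\langle w,y\rangle$.*

1. *If $w$ maximizes $\lambda\langle\cdot,v\rangle+h_S-\psi$ on $\Sigma$, then $V(F_{S,x}(z))\le V(z)+G(w)$ for all $x\in S$.*
2. *If $w$ maximizes $\langle\cdot,z\rangle-\psi$ on $\Sigma$, then $V(F_{S,x}(z))\ge V(z)+G(w)$ for some $x\in S$.*
3. *In both cases, $\|w-v\|\le2(M+\Lambda)/\lambda$.*

The increments are summed as follows.

**Lemma 2.** *Given $k,C>0$, there is $T$ such that the following hold for every real sequence $(t_n)$.*

1. *Suppose that $t_0\le C$, that $t_{n+1}\le t_n+C$ for all $n$, and that $t_{n+1}\le t_n+kt_n^{-2}+Ct_n^{-3}$ whenever $t_n\ge C$. Then $t_n\le(3kn)^{1/3}+T$.*
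2. *Suppose that $t_0\ge T$, and that $t_{n+1}\ge t_n+kt_n^{-2}-Ct_n^{-3}$ whenever $t_n\ge C$. Then $t_n\ge(3kn)^{1/3}-T$.*

## V. Application Examples

### A. Two Balls

Let $\mathbb S$ consist of two balls with radii $r_1,r_2>0$ and centers $c_1,c_2$ at distance $\delta$. Then $H(u,\xi)=\max_i\frac12r_i\|\xi-\Pi_uc_i\|^2$, and
$$\kappa=\frac{r_1r_2\,\delta^2}{2(\sqrt{r_1}+\sqrt{r_2})^2}.$$
For the lower bound, take $u\perp c_1-c_2$ and minimize over $\xi$. For the upper bound, take $f=\langle c,\cdot\rangle$ with $c=(\sqrt{r_1}c_1+\sqrt{r_2}c_2)/(\sqrt{r_1}+\sqrt{r_2})$.

In particular, two unit balls give $E_n=(3\delta^2n/8)^{1/3}+O(1)$. A single ball gives no error at all, and any displacement of a second copy makes the error unbounded.

### B. A Rotating Set

Let $\mathbb S$ consist of all rotations about the origin of a planar body with $C^3$ support function $h$ and $h+h''>0$. The functions $\ell_k$ and $m_k$ are constant, so Proposition 1 gives
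$$\kappa=\tfrac12\max_\theta\,(h+h'')\,(h')^2 .$$

Take $h=1+\varepsilon(\sin\theta+\frac12\sin2\theta)$. The range of $h'$ is $[-\frac98\varepsilon,2\varepsilon]$, so $\kappa\sim2\varepsilon^2$ as $\varepsilon\downarrow0$. The condition $\ell_k\le m_k$ alone has the smaller threshold $k\sim\frac12(\frac{25}{16})^2\varepsilon^2$. Hence $\kappa$ cannot in general be computed one direction at a time.

### C. A Photovoltaic System with Its Full Feasible Set

Normalize the rated power to $1$. Fix $\varphi\in(0,\pi/2]$ and put $b=\sin\varphi$. Let $\mathcal C=\{tu_\theta:t\ge0,\ |\theta|\le\varphi\}$ be the power-factor cone in the $(P,Q)$ plane. When the available active power is $p$, the feasible set is
$$\mathcal U(p)=\mathcal C\cap B\cap\{P\le p\}.$$
The sets with $p\le\cos\varphi$ are the triangles of [1].

**Theorem 3.** *For $\mathbb S=\{\mathcal U(p):0\le p\le1\}$,*
$$\lim_{n\to\infty}\frac{E_n^3}{n}=\frac32\sin^2\varphi .$$
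*Moreover, fix $m\ge1$ and repeat periodically one step with $\mathcal U(\cos\varphi)$ followed by $m$ steps with $\mathcal U(1)$. Let $x_0=(1,0)$, and let each later request maximize $P$ over the advertised set, with ties broken by the largest $Q$. On this run,*
$$\frac{\|e_n\|^3}{n}\longrightarrow\frac{m}{m+1}\cdot\frac32\sin^2\varphi .$$

Thus adding the single set $\mathcal U(1)$ to the triangles of [1] already makes the error diverge on an input of period two.

*Proof.* **The periodic run.** Write $z=(P,Q)$. On the region $P\ge1$, $0\le Q\le b$, the two kinds of step are
$$(P,Q)\mapsto(P,b),\qquad (P,Q)\mapsto\Big(P+1-\frac{P}{\|z\|},\ Q-\frac{Q}{\|z\|}\Big).$$
Both preserve the region, which contains $z_0$. Each period increases $P$ by at least $1-P/\sqrt{P^2+b^2}$, so $P\to\infty$.

For fixed $m$ we have $Q=b+O(1/P)$ throughout a period. Each step of the second kind therefore increases $P$ by $b^2/(2P^2)+O(P^{-3})$, and $P^3$ by $\frac32b^2+o(1)$. This proves the second claim. Letting $m\to\infty$ gives $\liminf E_n^3/n\ge\frac32b^2$.

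**Every run stays in $\mathcal C$.** Let $z\in\mathcal C$, $y=\mathrm{Vor}_{\mathcal U(p)}(z)$ and $z-y=\lambda u_\alpha$ with $\lambda>0$. The point $y$ maximizes $\langle u_\alpha,\cdot\rangle$ on $\mathcal U(p)$.

Suppose $\varphi<\alpha<\pi$. Rotating a point of $\mathcal U(p)$ onto the ray of angle $\varphi$ keeps it feasible, and strictly increases this inner product if the point moves. So $y$ lies on that ray, and then $z\notin\mathcal C$, a contradiction. The case $-\pi<\alpha<-\varphi$ is symmetric, and $\alpha=\pi$ would give $z$ a negative first coordinate. Hence $|\alpha|\le\varphi$, and the next state lies in $\mathcal C$.

**The upper bound.** The upper end of the vertical edge of $S=\mathcal U(p)$ is $\tau u_\gamma$, where $(\tau,\gamma)=(1,\arccos p)$ if $p\ge\cos\varphi$, and $(\tau,\gamma)=(p/\cos\varphi,\varphi)$ otherwise. The function $h_S$ is even, and
$$h_S(\theta)=\begin{cases}\tau\cos(\theta-\gamma),&0\le\theta\le\gamma,\\ \tau,&\gamma\le\theta\le\varphi,\\ \tau\max\{\cos(\theta-\varphi),0\},&\varphi\le\theta\le\pi.\end{cases}\tag{3}$$

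Use (2) with $\psi(\theta)=b|\theta|$ for $|\theta|\le\pi$. Since $\tau\sin\gamma\le b$, the even function $g=h_S-\psi$ is nonincreasing on $[0,\pi]$ and $b$-Lipschitz on $[0,\varphi]$.

By symmetry, assume $\alpha\in[0,\varphi]$. Then $\lambda\cos(\theta-\alpha)+g(\theta)$ has a maximizer $\beta\in[0,\alpha]$. If $\beta=\alpha$, then $G(u_\beta)=0$ in Lemma 1. Otherwise the right derivative at $\beta$ is nonpositive, which gives $\lambda\sin(\alpha-\beta)\le b$. By (3), $\sigma_S\le d\theta$ on $(0,\varphi]$. So (1) gives
$$G(u_\beta)\le1-\cos(\alpha-\beta)\le\frac{b^2}{2\lambda^2}+O(\lambda^{-4}).$$
Since $\lambda=V(z)+O(1)$, Lemma 1(1) and Lemma 2(1) with $k=b^2/2$ yield $E_n\le(\frac32b^2n)^{1/3}+O(1)$. ∎

### D. A Controller with Bounded Error

The following rule uses a standard device of balancing games, where the player stays inside a Minkowski sum of the available moves (cf. [10]).

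**Proposition 2.** *For every curved collection, some rule that chooses $y_n\in S_n$ from $(z_n,S_n)$ keeps $e_n$ uniformly bounded. For the collection of Theorem 3, some such rule keeps $\|e_n\|\le2$.*

*Proof.* Suppose a compact convex set $D\supseteq D_0$ can be written as $D=S+K_S$ for each $S\in\mathbb S$. If $z_n\in D$, choose $y_n\in S_n$ with $e_{n+1}=z_n-y_n\in K_{S_n}$. Then $z_{n+1}\in K_{S_n}+S_n=D$.

For a curved collection, take $D=RB$ with $R=\max\{M,2L\}$. We have $\|A_S\|\le2L$ on $\Sigma$ (Section VII-A), so $R\|\cdot\|-h_S$ is convex. It is the support function of the required $K_S$.

For the PV system, take $D=\mathcal U(1)+\mathcal U(\cos\varphi)$. By (3), $\sigma_{\mathcal U(p)}$ is the sum of a density at most $1$ on $[-\varphi,\varphi]$, an atom of mass at most $2b$ at $0$, and atoms of mass at most $1$ at $\pm(\varphi+\pi/2)$. The set $\mathcal U(\cos\varphi)$ attains the bound at $0$, and $\mathcal U(1)$ attains the others. So $\sigma_D\ge\sigma_S$, and $h_D-h_S$ is the support function of a set $K_S$. Since $0\in S$, we have $K_S\subseteq D\subseteq2B$. ∎

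## VI. Discussion

Under the hypotheses of our theorems, the average error $e_n/n$ still tends to zero. Its worst-case order is $n^{-2/3}$ for non-parallel curved collections and for the full PV set, compared with $n^{-1}$ for the triangles of [1].

The bound on the radius of curvature cannot be dropped. Two translates of one strictly convex body can produce any exponent in $[\frac13,\frac12)$.

**Proposition 3.** *For real $k\ge2$, let $B_k$ be the planar $\ell_k$ unit ball, and let $\mathbb S=\{B_k+(0,1),\,B_k-(0,1)\}$. Then $E_n=\Theta\big(n^{(k-1)/(2k-1)}\big)$.*

*Proof.* Put $q=k/(k-1)$, so that the claimed exponent is $1/(q+1)$.

The gradient of $h_S$ is $(q-1)$-Hölder near $\Sigma$. In Lemma 1 with $\psi=0$, we therefore have $G(w)=O(\|w-v\|^q)=O(\lambda^{-q})$. So the increments of $\|z_n\|^{q+1}$ are bounded above.

For the lower bound, start at $(1,1)$. We keep the state in the form $(R,\zeta)$ with $R\ge1$ and $|\zeta|\le1$. By symmetry, assume $\zeta\ge0$. Choose the set $B_k-(0,1)$ and the request $(1,-1)$. Let $(y_1,y_2)\in[0,1]^2$ be the projection of $(R,\zeta+1)$ onto $B_k$. The next state is $(R+1-y_1,\zeta-y_2)$, which has the same form.

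If $y_2\le\frac12$, then $y_1\ge\frac12$, and the normal condition for the projection gives
$$(y_2/y_1)^{k-1}=\frac{\zeta+1-y_2}{R-y_1}\ge\frac1{2R}.$$
So $y_2\ge\frac12(2R)^{-1/(k-1)}$ in all cases. Hence $1-y_1\ge(1-y_1^k)/k=y_2^k/k\ge cR^{-q}$ for a constant $c>0$. Each step thus increases $R^{q+1}$ by at least $c$. ∎

We do not determine the sharp constant for general collections with corners and edges. Nor do we treat non-convex sets, or advertisements that are more than one step old.

## VII. Proofs

### A. Preliminaries

*Proof of Lemma 1.* In case 1, every $x\in S$ satisfies
$$V(\lambda v+x)\le\lambda\langle w,v\rangle+h_S(w)-\psi(w)=\langle w,z\rangle-\psi(w)+G(w)\le V(z)+G(w).$$
In case 2, choose $x\in S$ with $\langle w,x\rangle=h_S(w)$. Then
$$V(z-y+x)\ge\langle w,z\rangle-\psi(w)+G(w)=V(z)+G(w).$$
In both cases $w$ maximizes $\lambda\langle\cdot,v\rangle+g$ for an $(M+\Lambda)$-Lipschitz function $g$. Comparing the values at $w$ and $v$ gives $\frac\lambda2\|w-v\|^2\le(M+\Lambda)\|w-v\|$. ∎

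*Proof of Lemma 2.* Fix $c>C/(2k)$. As $t\to\infty$,
$$(t+kt^{-2}\pm Ct^{-3}\mp c)^3-(t\mp c)^3=3k\mp\frac{6kc-3C}{t}+O(t^{-2}).$$
Choose $T_0\ge C$ such that, for $t\ge T_0$, this is at most $3k$ with the upper signs and at least $3k$ with the lower signs.

In case 1, each step satisfies either $t_{n+1}\le T_0+C$ or $(t_{n+1}-c)^3\le(t_n-c)^3+3k$. So $(t_n-c)^3\le(T_0+C)^3+3kn$. In case 2, induction gives $t_n\ge T_0$ and $(t_n+c)^3\ge3kn$. Take $T=T_0+C+c$. ∎

We next record three facts about a curved collection.

**(F1)** By homogeneity, $A_S(u)u=0$. For $u,q\in\Sigma$ this gives $A_S(u)q=(A_S(u)-A_S(q))q$, so $\|A_S(u)\|\le2L$. Hence the maps $s_S$ and $a_S$ are uniformly Lipschitz on $\Sigma$, and $H$ is continuous. Also, $H$ is convex in $\xi$, and $H(u,\xi)\ge\frac r2\max\{\|\xi\|-M,0\}^2$.

**(F2)** The function $h_S-r\|\cdot\|$ is convex, so $rB$ is a Minkowski summand of $S$. Hence $S$ contains the ball of radius $r$ centered at $s_S(u)-ru$. In particular, $u$ is the only outer unit normal of $S$ at $s_S(u)$.

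**(F3)** For $v,w\in\Sigma$ with $\|v-w\|\le1$,
$$h_S(w)-\langle w,s_S(v)\rangle=\tfrac12A_S(w)[\Pi_wv]+O(\|v-w\|^3).$$
Indeed, the left side equals $h_S(w)-h_S(v)-\langle\nabla h_S(v),w-v\rangle$. On the segment $[v,w]$ the Hessian is $A_S(w)+O(\|v-w\|)$. Finally, $A_S(w)[w-v]=A_S(w)[\Pi_wv]$ by (F1).

### B. Proofs for Curved Collections

#### 1) The Critical Equation

**Lemma 3** (cf. [11]–[14]). *There is a Lipschitz function $\psi$ on $\Sigma$ with the following property. If $g\in C^1(\Sigma)$ and $g-\psi$ attains its maximum at $w$, then $H(w,\nabla_\Sigma g(w))=\kappa$.*

*Proof.* Write $H[f](u)=H(u,\nabla_\Sigma f(u))$, and fix $m>\max H[0]$. For $\delta>0$, let $\mathcal F_\delta$ be the set of $f\in C^1(\Sigma)$ such that
$$\delta f+H[f]<0\quad\text{and}\quad f\ge-m/\delta\quad\text{on }\Sigma.$$
It contains the constant $-m/\delta$. Its members satisfy $f<0$ and $H[f]<m$. By (F1), their Lipschitz constants are bounded independently of $\delta$. The same is then true of $\psi_\delta=\sup\mathcal F_\delta$.

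*Step 1: gluing.* Let $f\in\mathcal F_\delta$ and $g\in C^1(\Sigma)$, and suppose that $\delta g+H[g]<0$ on $\{g\ge f\}$. We claim that some member of $\mathcal F_\delta$ dominates both $f$ and $g$.

By compactness, the inequality for $g$ holds on $\{g\ge f-\eta\}$ for some $\eta>0$. Put $f_\varepsilon=\varepsilon\log(e^{f/\varepsilon}+e^{g/\varepsilon})\ge\max\{f,g\}$. With the weight $\omega=e^{f/\varepsilon}/(e^{f/\varepsilon}+e^{g/\varepsilon})$, we have
$$\nabla_\Sigma f_\varepsilon=\omega\nabla_\Sigma f+(1-\omega)\nabla_\Sigma g,\qquad f_\varepsilon\le\omega f+(1-\omega)g+\varepsilon\log2 .$$
On $\{g\ge f-\eta\}$, convexity of $H$ gives $\delta f_\varepsilon+H[f_\varepsilon]<0$ for small $\varepsilon$. On the complement, $f_\varepsilon$ and its gradient converge uniformly to $f$ and its gradient. This proves the claim.

Gluing finitely many members that are nearly optimal on a fine net shows that $\psi_\delta$ is a uniform limit of members of $\mathcal F_\delta$.

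*Step 2: if $g\in C^1(\Sigma)$ and $g-\psi_\delta$ is maximal at $w$, then $H[g](w)\ge-\delta\psi_\delta(w)$.* Suppose not. Add a constant to $g$ so that $g(w)=\psi_\delta(w)$. Put $g_\eta=g-\|\cdot-w\|^2+\eta$, and choose $f\in\mathcal F_\delta$ with $f\ge\psi_\delta-\eta$. The set $\{g_\eta\ge f\}$ lies within distance $\sqrt{2\eta}$ of $w$. For small $\eta$, Step 1 therefore applies to $f$ and $g_\eta$. It gives a member of $\mathcal F_\delta$ that exceeds $\psi_\delta$ at $w$, a contradiction.

*Step 3: $-\delta\psi_\delta\to\kappa$ uniformly as $\delta\to0$.* For $f\in\mathcal F_\delta$ and $u\in\Sigma$,
$$\kappa\le\max H[f]\le-\delta\min f\le-\delta f(u)+O(\delta).$$
So $-\delta\psi_\delta\ge\kappa-O(\delta)$. Conversely, given $\varepsilon>0$, choose $g$ with $H[g]<\kappa+\varepsilon$. Step 1 shows that $\psi_\delta\ge g-\max g-(\kappa+\varepsilon)/\delta$. Thus $-\delta\psi_\delta\le\kappa+\varepsilon+\delta(\max g-\min g)$.

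*Step 4: the limit.* By the Arzelà–Ascoli theorem, $\psi_\delta-\min\psi_\delta$ converges uniformly to a Lipschitz function $\psi$ along some sequence $\delta\to0$. Let $g-\psi$ be maximal at $w$. Subtracting $\|\cdot-w\|^2$ from $g$ makes $w$ the unique maximizer and leaves $H[g](w)$ unchanged.

Maximizers of $g-\psi_\delta$ then tend to $w$, so Steps 2 and 3 give $H[g](w)\ge\kappa$. Next choose $f^\delta\in\mathcal F_\delta$ within $\delta$ of $\psi_\delta$. Maximizers of $g-f^\delta$ also tend to $w$, and at these points $H[g]=H[f^\delta]<-\delta f^\delta$. Step 3 gives $H[g](w)\le\kappa$. ∎

#### 2) The Largest One-Step Increase

For the rest of Section VII-B, $V$ is defined by (2) with the function $\psi$ of Lemma 3. With this choice, the largest possible increase of $V$ is the same in all directions, to leading order.

**Proposition 4.** *Uniformly in $z$, as $t=V(z)\to\infty$,*
$$\sup_{S\in\mathbb S,\ x\in S}V(F_{S,x}(z))=t+\kappa t^{-2}+O(t^{-3}).$$

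*Proof.* For any $S$, in the notation of Lemma 1, we have $\lambda=t+O(1)$ and $y=s_S(v)$. For either choice of $w$ in that lemma, $\|w-v\|=O(1/t)$. So (F3) gives
$$G(w)=\lambda^{-2}\cdot\tfrac12A_S(w)[\lambda\Pi_wv]+O(t^{-3}).\tag{4}$$

For the upper bound, fix $S$ and take $w$ as in Lemma 1(1). Lemma 3 with $g=\lambda\langle\cdot,v\rangle+h_S$ gives
$$H\big(w,\lambda\Pi_wv+a_S(w)\big)=\kappa .$$
By the definition of $H$, it follows that $\frac12A_S(w)[\lambda\Pi_wv]\le\kappa$. By (4), $G(w)\le\kappa t^{-2}+O(t^{-3})$.

For the lower bound, take $w$ as in Lemma 1(2). This choice does not depend on $S$. Lemma 3 with $g=\langle\cdot,z\rangle$ gives $H(w,\Pi_wz)=\kappa$. So we can choose $S$ with
$$\tfrac12A_S(w)[\Pi_wz-a_S(w)]\ge\kappa-1/t .$$
For this $S$, the vector $\lambda\Pi_wv$ is $O(1)$, and by (F1),
$$\lambda\Pi_wv=\Pi_wz-\Pi_ws_S(v)=\Pi_wz-a_S(w)+O(1/t).$$
By (4), $G(w)\ge\kappa t^{-2}-O(t^{-3})$. ∎

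#### 3) Leaving Bounded Sets

Proposition 4 applies only far from the origin, so we must show that some run gets there.

**Lemma 4.** *If $\bigcup_n\mathfrak p^n(D_0)$ is bounded, then every two members of $\mathbb S$ are parallel.*

*Proof.* The closure $D$ of this union is compact. Since projections are continuous, $\mathfrak p(D)\subseteq D$. Fix $u\in\Sigma$, and let $z$ maximize $\langle u,\cdot\rangle$ on $D$.

For each $S$, the point $z-\mathrm{Vor}_S(z)+s_S(u)$ lies in $D$. Therefore $\langle u,\mathrm{Vor}_S(z)\rangle\ge h_S(u)$, which forces $\mathrm{Vor}_S(z)=s_S(u)$. By (F2), $z-s_S(u)$ is a multiple of $u$. So $a_S(u)=\Pi_uz$ does not depend on $S$.

All the $h_S$ thus have the same gradient on the connected set $\Sigma$, and they differ by constants. ∎

#### 4) Proof of Theorem 1

*Part 2.* If the members are parallel, then $f=h_S$ shows that $\kappa=0$. Conversely, for all $S,S'\in\mathbb S$,
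$$H(u,\xi)\ge\tfrac r8\|a_S(u)-a_{S'}(u)\|^2 .$$
So $\kappa=0$ forces $a_S=a_{S'}$, and the members are parallel.

*Parts 1 and 3 when $\kappa=0$.* The closure $D$ of $D_0$ is convex, and for each $S$ it has the form $S+t_SB$. If $z\in D$, then $\|z-\mathrm{Vor}_S(z)\|\le t_S$, so $F_{S,x}(z)\in D$. All iterates stay in $D$, and both claims follow.

From now on, assume $\kappa>0$.

*Upper bounds.* Let $\zeta_n\in\mathfrak P^n(D_0)$. Since $V$ is convex, there are $\zeta_{n-1}\in\mathfrak P^{n-1}(D_0)$, $S\in\mathbb S$ and $x\in S$ with $V(\zeta_n)\le V(F_{S,x}(\zeta_{n-1}))$. Continue backward to $\zeta_0\in D_0$. A step increases $V$ by at most $2M$. Together with Proposition 4, this shows that the values $V(\zeta_j)$ satisfy the hypotheses of Lemma 2(1) with $k=\kappa$. Hence
$$\mathfrak p^n(D_0)\subseteq\mathfrak P^n(D_0)\subseteq\big((3\kappa n)^{1/3}+O(1)\big)B.\tag{5}$$

*Lower bound in Part 1.* By Part 2 and Lemma 4, states with arbitrarily large $V$ are reachable. Fix one with $V$ above the threshold of Lemma 2(2), reached at time $n_0$. Continue the run with the steps provided by the lower bound in Proposition 4. Then
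$$V(z_n)\ge(3\kappa(n-n_0))^{1/3}-O(1).$$
By (5), this run has $\|z_n\|=(3\kappa n)^{1/3}+O(1)$. This proves Part 1.

*Lower bound in Part 3.* Fix one set $S$. Let $z=Ru=s_S(v)+\lambda v$, with $u,v\in\Sigma$, $\lambda>0$ and $R$ large. Then $\|u-v\|\le C_1/R$ for a constant $C_1$, and $\langle u,v\rangle\ge\frac12$.

By (F2), the request $s_S(v)+\zeta$ lies in $S$ whenever $\|\zeta\|^2\le-2r\langle\zeta,v\rangle$. It moves the state to $z+\zeta$. For $\zeta=q-\eta u$ with $q\perp u$ and $\eta\ge0$, it suffices that
$$\|q\|^2+\eta^2+2rC_1\|q\|/R\le r\eta .$$
So there are constants $C_2\ge1$ and $R_0$ such that two moves are available for $R\ge R_0$:

- A *radial move*, with $q=0$ and $0\le\eta\le r$.
- A *turning move*, with $\|q\|\le1/R$ and $\eta=C_2/R^2$. It turns $u$ in any chosen direction by any angle up to $1/(2R^2)$. It changes the norm by an amount in $[-C_2/R^2,0]$.

From a state of large norm $R$, at most $\lceil2\pi R^2\rceil$ turning moves reach any direction, and they lose only $O(1)$ in norm. Then $O(R)$ radial moves reach any smaller norm down to $R_0$. So, for a constant $C_3$, every point with norm in $[R_0,R-C_3]$ is reachable within $C_3R^2$ steps. Spare steps can be spent at rest by requesting $\mathrm{Vor}_S(z)$.

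Fix $C_4>C_3(3\kappa)^{2/3}$, and follow the run from Part 1 until time $n-\lceil C_4n^{2/3}\rceil$. Its norm at that time is $(3\kappa n)^{1/3}+O(1)$, and for large $n$ enough steps remain. Hence $\mathfrak p^n(D_0)$ contains every point with norm between $R_0$ and $(3\kappa n)^{1/3}-O(1)$. With (5), this proves Part 3. ∎

### C. Proofs for Planar Collections

*Proof of Proposition 1.* In the plane, $H(\theta,\xi)=\sup_S\frac12\rho_S(\theta)(\xi-h_S'(\theta))^2$. So $H[f]\le k$ if and only if $\ell_k\le f'\le m_k$. By equicontinuity, $\ell_k$ and $m_k$ are continuous in $(\theta,k)$.

The derivatives of periodic $C^1$ functions are exactly the continuous periodic functions of mean zero. The two stated conditions are therefore necessary for such an $f$ to exist. They are also sufficient, since a convex combination of $\ell_k$ and $m_k$ then has mean zero. Both conditions are closed in $k$, so the least $k$ exists and equals $\kappa$. ∎

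*Proof of Theorem 2.* We may assume $\mathcal N\ne\emptyset$ and $M>0$. Use (2) with $\psi=M\operatorname{dist}(\cdot,\mathcal N)$, where the distance is angular. This gives the level sets of $V$ flat sides with normals in $\mathcal N$, an idea taken from the invariant regions of [4].

The function $h_S$ is $M$-Lipschitz in the angle, so $g=h_S-\psi$ is $2M$-Lipschitz. In Lemma 1(1), write $v=u_\alpha$ and $w=u_\beta$, so that $\beta$ maximizes $\lambda\cos(\theta-\alpha)+g(\theta)$. We have $|\beta-\alpha|=O(1/\lambda)$ by Lemma 1(3), and $\lambda|\sin(\beta-\alpha)|\le2M$ by maximality.

If $\beta=\alpha$, then $G(w)=0$. Otherwise, suppose some $\nu\in\mathcal N$ with $\nu\ne\beta$ lies in the closed interval between $\alpha$ and $\beta$. For large $\lambda$, we then have $\psi(\beta)=M|\beta-\nu|$, so $g(\nu)\ge g(\beta)$. Also $\cos(\nu-\alpha)>\cos(\beta-\alpha)$. This contradicts the choice of $\beta$.

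Thus $\mathcal N$ contains neither $\alpha$ nor any angle strictly between $\alpha$ and $\beta$. By (1),
$$G(w)\le\rho\,(1-\cos(\beta-\alpha))\le2\rho M^2\lambda^{-2}+O(\lambda^{-4}).$$
Since $\lambda=V(z)+O(1)$, Lemma 1(1) and Lemma 2(1) with $k=2\rho M^2$ complete the proof. ∎
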